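# Greedy projection pursuit can fail to learn a density in relative entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection pursuit builds a density model by repeatedly finding the one-dimensional marginal on which the model is most wrong and correcting it. Huber (1985) proved that the models converge weakly to the target, but left open whether the relative entropy that the method minimizes tends to zero. We show that it need not. There are a smooth target and a smooth initial model on the plane, with likelihood ratio bounded above and below, for which every greedy run stays at relative entropy at least 1/2. Thus Jones's convergence theorem for projection pursuit regression does not extend to densities. We also show that clipping the corrections, even at a polynomially growing level, restores convergence whenever the initial relative entropy is finite. At a constant clipping level, the number of steps adapts to hidden low-dimensional structure and does not depend on the ambient dimension.

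## 1 Introduction

Many density models are built by multiplying a simple initial model by a sequence of corrections. Examples include feature induction for random fields (Della Pietra et al., 1997), minimax entropy models of images (Zhu et al., 1997), and boosted generative models (Grover and Ermon, 2018). An early instance is projection pursuit density estimation (Friedman et al., 1984). Each correction there depends on a single linear projection of the data, so only one-dimensional densities are ever estimated.

The first question about such a method is whether it succeeds given unlimited data and exact optimization. Huber (1985) studied this question for both regression and density estimation, and established weak convergence. Jones (1987) settled the regression case by proving that the squared error always tends to zero. For densities, the corresponding loss is the relative entropy, or excess log loss. Weak convergence does not control it, and we know of no proof or counterexample for its convergence.

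We give a counterexample in two dimensions. It applies to the exact algorithm under every rule for breaking ties. The cause is an asymmetry that least squares lacks: one step can raise a tiny probability by an enormous factor, while undoing that change can take many steps. We then show that limiting the size of the factors removes the obstruction for every target at finite relative entropy. Finally, we bound the number of clipped steps when the log-likelihood ratio is a sum of functions of unknown low-dimensional projections.

## 2 Related Work

**Convergence of projection pursuit.** Huber (1985) showed that the largest marginal relative entropy tends to zero, and obtained convergence stronger than weak only under extra hypotheses. Jones (1987) proved norm convergence of the greedy algorithm in Hilbert space, and DeVore and Temlyakov (1996) gave rates. Our positive results adapt these two arguments. Iterative Gaussianization (Chen and Gopinath, 2000) corrects marginals by transport instead of reweighting, and our results do not address it.

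**Boosting and iterated projections.** Guarantees for greedy likelihood maximization and boosting use bounded features (Dudík et al., 2007), restricted steps and bounded curvature (Zhang and Yu, 2005), or weak learning assumptions (Cranko and Nock, 2019). An exact marginal correction need not satisfy any of these. Iterative proportional fitting uses the same corrections for a fixed finite set of marginals (Csiszár, 1975; Rüschendorf, 1995).

Products of orthogonal projections can diverge when their order is chosen adversarially (Kopecká and Paszkiewicz, 2017). We borrow from that work the general plan of passing an error along a chain with summable losses. A different mechanism is needed here, because in Hilbert space the greedy order always converges.

**Adaptation to latent structure.** Bach (2017) observed that a ridge expansion of a low-dimensional function costs no more after the function is embedded in a larger space. Boffi et al. (2024) apply this blockwise to score functions with hidden subspaces or independent components. We use the same lifting step, for log-likelihood ratios, in Corollary 3.5.

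## 3 Problem Formulation and Main Results

Let $f$ be a target density and $g_0$ an initial density on $\mathbb R^D$, with $\mathrm{KL}(f\|g_0)<\infty$. As in Huber (1985) and Jones (1987), we work at the population level and treat the search over directions as an oracle.

**Projection pursuit.** For a unit vector $\theta$, let $f_\theta$ be the density of $\theta\cdot x$ under $f$. The algorithm is
$$
\theta_k\in\arg\max_\theta \mathrm{KL}(f_\theta\|g_{k,\theta}),\qquad
g_{k+1}(x)=g_k(x)\,\frac{f_{\theta_k}(\theta_k\cdot x)}{g_{k,\theta_k}(\theta_k\cdot x)}. \tag{3.1}
$$
Step $k$ decreases $\mathrm{KL}(f\|g_k)$ by exactly $\mathrm{KL}(f_{\theta_k}\|g_{k,\theta_k})$, which we call its *gain*.

**Notation.** We write $\|\cdot\|_p$ for $L^p$ norms and $\|\cdot\|_{\rm tv}$ for the total variation norm of a signed measure. Constants in $O(\cdot)$ are universal unless a subscript shows a dependence. We set $\psi(r)=r-1-\log r\ge0$, and often use $-\log r\le 1+\psi(r)$.

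### 3.1 Failure of the exact algorithm

**Theorem 3.1.** *There are $C^\infty$ probability densities $f,g_0$ on $\mathbb R^2$ and a constant $\beta$, with $f/\beta\le g_0\le\beta f$ and $\mathrm{KL}(f\|g_0)\le2$, such that the following holds. The maximum in (3.1) is attained at every step, and every run of (3.1) satisfies*
$$
\mathrm{KL}(f\|g_k)\ge \tfrac12\qquad\text{for all }k.
$$

The gains are summable, so the largest marginal discrepancy tends to zero and $g_k\to f$ weakly. A stopping rule based on the gain therefore reports success while a quarter or more of the initial loss remains. Smoothness and a two-sided bound on the initial likelihood ratio do not prevent this.

The theorem has two limitations. The initial model is constructed along with the target and is not Gaussian. Also, the loss that we track moves onto sets of vanishing probability, so we do not claim failure in total variation.

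### 3.2 Convergence with clipped factors

Fix levels $M_k\ge1$ and a constant $\rho\in(0,1]$. For each direction, let $\varphi_{k,\theta}(x)$ be $\log(f_\theta/g_{k,\theta})(\theta\cdot x)$ clipped to $[-M_k,M_k]$. The *clipped algorithm* sets
$$
g_{k+1}\propto g_k\exp(\varphi_{k,\theta_k}), \tag{3.2}
$$
where $\theta_k$ decreases $\mathrm{KL}(f\|\cdot)$ by at least $\rho$ times the supremum of this decrease over directions.

**Theorem 3.2.** *Suppose $\sum_k (M_0+\dots+M_k)^{-1}=\infty$. Whenever $\mathrm{KL}(f\|g_0)<\infty$, the clipped algorithm satisfies $\mathrm{KL}(f\|g_k)\to0$.*

The condition allows $M_k=c\log(k+3)$ for any $c\ge1$. Thus it suffices to intervene only when a factor leaves $[(k+3)^{-c},(k+3)^c]$. No smoothness, tail or weak learning condition is needed.

To state a rate, say that $\chi$ has *ridge variation at most $V$* if it is a finite sum $\sum_i\chi_i(\theta_i\cdot x)$ with $\sum_i\|\chi_i\|_\infty\le V$. Let $\mathcal L(\chi)=\mathrm{KL}(f\|g^\chi)$, where $g^\chi\propto g_0e^\chi$.

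**Theorem 3.3.** *Let $M_k=1$. There are $C_\rho<\infty$ and $\kappa\in(0,1)$, depending only on $\rho$, such that for every $\chi$ of ridge variation at most $V>0$ and every $k\ge1$,*
$$
\mathrm{KL}(f\|g_k)\le \mathcal L(\chi)+\mathrm{KL}(f\|g_0)^{1-\kappa}\,(C_\rho V^2/k)^{\kappa}.
$$

### 3.3 Hidden low-dimensional structure

**Assumption 3.4.** The target is $f(x)\propto g_0(x)\exp\big(\sum_{i=1}^KF_i(U_ix)\big)$. Each $F_i:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz with $L\ge1$, and each $U_i\in\mathbb R^{d\times D}$ satisfies $\mathbb E_f\exp(\|U_ix\|^2)\le2$.

With Gaussian $g_0$, this includes Lipschitz perturbations on a hidden subspace, on hidden independent blocks, or along an overcomplete set of directions. The maps $U_i$ need not be orthogonal to one another.

**Corollary 3.5.** *Under Assumption 3.4, for $\varepsilon\in(0,1)$, the clipped algorithm with $M_k=1$ satisfies $\mathrm{KL}(f\|g_k)\le\varepsilon$ once*
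$$
k\ge C_{d,\rho}\,(KL/\varepsilon)^{2d+C_\rho}.
$$

The algorithm is not given $d$, $K$ or the $U_i$, and the bound does not involve $D$.

## 4 Proof Ideas

### 4.1 Passing the loss along a chain

We first work on a countable set divided into blocks, where block $n$ has mass of order $2^{-n}$. Projections are replaced by simple partitions. At stage $n$, the model underweights one atom of block $n$ by a factor of roughly $\exp(-2^n)$, which costs one unit of loss. The partitions allow this atom to be repaired, but only by lowering an atom of about half the mass twice as far.

Such a transfer would normally be reversible. To obstruct its reversal, each block contains $6^n$ tiny atoms that are lowered along with the underweighted atom. Each tiny atom has its own partition and is restored in one step. Reversing the transfer would then overfill all of them, and draining them one at a time gains too little to be chosen.

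The proof does not follow these dynamics step by step. It uses linear functionals $Z_n$ of the log-likelihood ratio with three properties:

- $Z_n$ can barely decrease in $O(8^n)$ steps.
- Once all gains are $O(8^{-n})$, the value of $Z_{n+1}$ is almost as large as that of $Z_n$.
- Each $Z_n$ is a lower bound on the loss, up to a small error.

### 4.2 Realizing partitions by projections

We encode each partition in fine stripes that are visible from one direction and blurred from distant directions. Intermediate angles could reveal too much. We therefore mix many stripe widths, so that any angle is intermediate for at most one width.

Every finite part of this encoding eventually becomes visible to the algorithm. To handle this, we build the planar distribution one block at a time. Each block is a thin parallelogram, and this shape keeps the behavior of old blocks from disturbing the new ones.

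### 4.3 A basic inequality for clipped steps

Let $s_j^2$ be the gain of clipped step $j$, and let $h_k=\sup_\theta\|\sqrt{f_\theta}-\sqrt{g_{k,\theta}}\|_2$. For $\chi$ of ridge variation at most $V$, convexity gives
$$
\mathrm{KL}(f\|g_k)-\mathcal L(\chi)\le h_k\Big(2V+2\sum_{j<k}\sqrt{3M_j}\,s_j+h_k\sum_{j<k}M_j\Big). \tag{4.1}
$$
The first two terms have counterparts in Jones's proof. The last is the price of large factors, and clipping controls it. Corollary 3.5 then follows because a ridge function of $U_ix$ is a ridge function of $x$ with no larger sup norm.

## 5 Conclusion

Exact greedy projection pursuit does not always minimize its own objective. Clipping its factors at a polynomial level guarantees that it does, and clipping at a constant level gives rates governed by the latent dimension. It remains open whether the unclipped algorithm can fail from a Gaussian start, and whether it can fail in total variation.

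## Appendix A. Preliminary results

In Appendices A–C, directions are $\theta=(\cos\alpha,\sin\alpha)$ with $\alpha\in[0,\pi)$. A *system* on a probability space $(\Omega,\mathbb P)$ is a family of random variables $(Y_\theta)$ with values in a countable disjoint union of lines and points. Write $P_\theta=\mathbb E[\,\cdot\mid Y_\theta]$.

A *state* is a random variable $R$ of mean one that is bounded above and away from zero. A *step* in direction $\theta$ replaces $R$ by $R/P_\theta R$. It decreases $\mathbb E\psi(R)=-\mathbb E\log R$ by the gain $\mathbb E\psi(P_\theta R)$. Let $\Delta(R)$ be the supremum of the gains. A run is *greedy* if each step attains this supremum. A step maps states with values in $[1/b,b]$ to states with values in $[b^{-2},b^2]$, and is Lipschitz in $L^1$ on such states, uniformly in the direction and the system.

If $Y_\theta=\theta\cdot X$, a greedy run is exactly (3.1), where $f$ is the law of $X$ and $g_k$ is the law of $X$ under $R_k\mathbb P$.

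For $F\in L^1$, let $\langle F\rangle_Y$ be the image of the signed measure $F\mathbb P$ under $Y$. Then $\|\mathbb E[F\mid Y]\|_1=\|\langle F\rangle_Y\|_{\rm tv}$.

**Fact A.1.**

1. *If $|F|\le1$ and $\mathbb P(Y\ne Y')\le\varepsilon$, then $\|\mathbb E[F\mid Y]-\mathbb E[F\mid Y']\|_2^2\le8\varepsilon$.*
2. *Let $U=\mathbb E[F\mid Y]$. Suppose that along a sequence $Y'$ we have $\mathbb E[F-U\mid Y']\to0$ in $L^1$, and some function of $Y'$ tends to $Y$ in probability. Then $\mathbb E[F\mid Y']\to U$ in $L^1$.*
3. *If $X$ has a density on $\mathbb R^2$, then $\langle F\rangle_{\theta\cdot X}$ is continuous in total variation and $\mathbb E[F\mid\theta\cdot X]$ is continuous in $L^1$, as $\theta$ ranges over the whole circle.*

*Proof.* For (1), write the conditional expectations as $U=h(Y)$ and $U'=h'(Y')$, with $|h|,|h'|\le1$. Orthogonality gives
$$
\|U-U'\|_2^2=\mathbb E[(F-U')(h(Y)-h(Y'))]+\mathbb E[(F-U)(h'(Y')-h'(Y))]\le8\varepsilon.
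$$
For (2), approximate $U$ in $L^1$ by a bounded continuous function of $Y$. This shows that $\mathbb E[U\mid Y']\to U$. For (3), rotations act continuously on $L^1(\mathbb R^2)$, which proves the first claim. The second then follows from (2). ∎

For $\mathcal F\subset L^1$, say that a system $\mathcal S'$ is *$(\mathcal F,\eta)$-close* to $\mathcal S$ if both of the following hold.

- **(C1)** For every $\theta$ there is $\theta'$ with $\|P'_{\theta'}F-P_\theta F\|_1\le\eta$ for all $F\in\mathcal F$.
- **(C2)** For every $\theta'$ there is $\theta$ with $\|P'_{\theta'}(F-P_\theta F)\|_1\le\eta$ for all $F\in\mathcal F$.

Informally, $\mathcal S'$ reproduces every view of $\mathcal S$, and each of its views reveals no more than a single view of $\mathcal S$. Put $\mathcal F^+=\mathcal F\cup\{F-P_\theta F: F\in\mathcal F,\ \theta\}$.

**Fact A.2.** *If $\mathcal S'$ is $(\mathcal F,\eta)$-close to $\mathcal S$, and $\mathcal S''$ is $(\mathcal F^+,\eta')$-close to $\mathcal S'$, then $\mathcal S''$ is $(\mathcal F,\eta+\eta')$-close to $\mathcal S$.*

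*Proof.* (C1) is the triangle inequality. For (C2), given $\theta''$, choose $\theta'$ and then $\theta$. For $G=F-P_\theta F$ we have $\|P''_{\theta''}G\|_1\le\|P''_{\theta''}(G-P'_{\theta'}G)\|_1+\|P'_{\theta'}G\|_1\le\eta'+\eta$. ∎

**Lemma A.3.** *Given a state $R_0$, a horizon $T$ and $\varepsilon>0$, there is $\eta>0$ with the following property. Suppose $\mathcal S'$ is $(\mathcal F,\eta)$-close to $\mathcal S$, where $\mathcal F$ contains all states reachable from $R_0$ in at most $T$ steps of $\mathcal S$. Then for every greedy run $(R'_k)$ of $\mathcal S'$ from $R_0$, there is a run $(R_k)$ of $\mathcal S$ from $R_0$ with*
$$
\|R_k-R'_k\|_1\le\varepsilon,\qquad \Delta(R_k)\le\Delta'(R'_k)+\varepsilon\qquad(k\le T).
$$

*Proof.* All states involved take values in some $[1/b,b]$ determined by $R_0$ and $T$. Let $o(1)$ denote quantities that vanish as $\eta\to0$, uniformly over the systems. Suppose inductively that $\|R_k-R'_k\|_1=o(1)$. By (C1), $\Delta(R_k)\le\Delta'(R'_k)+o(1)$.

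Let $\theta'$ be the next greedy direction, take $\theta$ from (C2), and set $U=P_\theta R_k$. Then $\|P'_{\theta'}U-P'_{\theta'}R'_k\|_1=o(1)$, so
$$
\mathbb E\psi(U)\le\Delta'(R'_k)+o(1)=\mathbb E\psi(P'_{\theta'}U)+o(1).
$$
Since $\psi''\ge b^{-2}$ on $[1/b,b]$,
$$
\|U-P'_{\theta'}U\|_2^2\le2b^2\big(\mathbb E\psi(U)-\mathbb E\psi(P'_{\theta'}U)\big)=o(1).
$$
Hence $R_{k+1}=R_k/U$ is within $o(1)$ of $R'_{k+1}$. ∎

## Appendix B. The chain of blocks

### B.1 Atoms, labels and hybrid systems

Fix a large integer $n_0$, and let $p_m=2^{-m}$. For $m\ge n_0-2$, *block $m$* consists of atoms $A_m,B_m,B'_m,O_m$ and a set $E_m$ of $6^m$ further atoms. Their probabilities are
$$
\pi(A_m)=p_m\Big(1+\frac1m\Big),\quad \pi(B_m)=\pi(B'_m)=p_m,\quad \pi(O_m)=4p_m,\quad \pi(e)=\frac{p_m}{4m^26^m}\ \ (e\in E_m).
$$
The remaining probability is added to $O_{n_0-2}$. The space $\Omega$ carries a random atom $a\sim\pi$ and a sequence of independent uniform variables.

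The *labels* are the singletons $\{e\}$ for $e\in E_m$, together with the sets
$$
I_m=\{A_m,B_m\}\cup E_m,\qquad I'_m=\{A_m,B'_m\}\cup E_m,\qquad J_{m+1}=\{A_m,B_{m+1},B'_{m+1}\}.
$$
Enumerate them, and give the $j$th label $S$ the direction $\theta_S$ of angle $1/j$. These directions are distinct and isolated. Write $v_m=\theta_{J_m}$.

A *hybrid* is a system in which finitely many blocks have been put in the plane. It is specified by three pieces of data.

- Blocks up to some $m$ are *placed*. On them there is a bounded position $X\in\mathbb R^2$ with a density.
- On block $m+1$ there is a bounded real variable $u$ with a density.
- Some labels are *pending*, including all those not contained in the placed blocks.

The variables $X$ and $u$ depend on $a$ and finitely many of the uniform variables. The default observation in direction $\theta$ is
$$
y_\theta=\begin{cases}\theta\cdot X&\text{on placed blocks},\\ (m+1,u)&\text{on block }m+1,\\ \text{the symbol }i&\text{on block }i>m+1.\end{cases}
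$$
There are two exceptions. If $\theta=v_{m+1}$, then on block $m+1$ the observation is just the real number $u$, on the same line as $\theta\cdot X$. If $\theta=v_i$ with $i\ge m+2$, then on blocks $i-1$ and $i$ the observation is one common symbol.

Finally, set $Y_\theta=(y_\theta,\mathbf 1\{a\in S\})$ if $\theta=\theta_S$ for a pending label $S$, and $Y_\theta=(y_\theta,0)$ otherwise.

For a hybrid and $F\in L^1$, the set $\{P_\theta F\}_\theta$ is totally bounded. For the default observations this follows from Fact A.1(3). At $\theta_S$, the view differs from the default only on the blocks meeting $S$. Their probability tends to zero along the labels, so Fact A.1(1) and truncation of $F$ give the claim. Consequently, the states reachable in a fixed number of steps form a totally bounded set, and $\mathcal F^+$ is totally bounded whenever $\mathcal F$ is.

### B.2 The potentials

The initial state is
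$$
R_0\propto\exp\big(-2^{n_0}\mathbf 1\{a=A_{n_0}\}\big).
$$
Its normalizing factor is at least one, so $\mathbb E\psi(R_0)\le2^{n_0}\pi(A_{n_0})\le2$.

Let $\mathrm{unif}(E_n)$ be the uniform probability measure on $E_n$. For $n\ge n_0$, define
$$
\sigma_n=p_n\big(\delta_{A_n}-\mathrm{unif}(E_n)\big)+\sum_{m>n}p_m\big(\delta_{A_m}+\delta_{O_m}-\delta_{B_m}-\delta_{B'_m}\big),
$$
$$
Z_n(R)=-\sum_{z}\sigma_n(z)\,\mathbb E[\log R\mid a=z].
$$
Then $Z_{n_0}(R_0)=1$. Since $\sigma_n/\pi$ is bounded, $Z_n$ is $L^1$-Lipschitz on states with fixed bounds. Using $p_m=2p_{m+1}$, one checks that
$$
\sigma_n\text{ has total mass zero on every block, and on every label except }\{e\},\ e\in E_n. \tag{B.1}
$$

**Lemma B.1.** *Let $n_0$ be sufficiently large and $n\ge n_0$.*

*(a) Every state satisfies $Z_n(R)\le\mathbb E\psi(R)+O(n2^{-n})$.*

*Now consider a hybrid whose last placed block is $n-2$, and a state $R$ reachable from $R_0$ in it.*

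*(b) A step from $R$ with gain $\gamma$ decreases $Z_n$ by at most $O(n12^{-n})+6^{-n}\gamma$.*

*(c) If $\Delta(R)\le2\cdot8^{-n}$, then $Z_{n+1}(R)\ge Z_n(R)-O(n^2(3/4)^n)$.*

*Proof.* Since $\mathbb ER=1$, Jensen's inequality gives
$$
\mathbb E[\log R\mid a=z]\le\log(1/\pi(z))=O(m)\qquad\text{for }z\text{ in block }m. \tag{B.2}
$$

(a) By (B.2), the negative part of $\sigma_n$ contributes at most $O(n2^{-n})$. The positive part is dominated by $\pi$ and has mass $O(2^{-n})$. Apply $-\log R\le1+\psi(R)$ to it.

For (b) and (c), note that each view is constant on each atom of the blocks $m\ge n$. Hence so is $R$. On those blocks, each cell of a view is a block or a pair of blocks, a label, or the complement of a label in its block or pair.

(b) Let $r=P_\theta R$. The step changes $Z_n$ by $\int\log r\,d\sigma_n$. By (B.1), this vanishes unless $\theta$ belongs to a singleton $\{e\}$ with $e\in E_n$. In that case, let $G$ be block $n$ with $e$ removed. The change is
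$$
12^{-n}\big(\log r(G)-\log r(e)\big).
$$
Here $\log r(e)\le O(n)$ by (B.2). Also $\pi(G)\psi(r(G))\le\gamma$ and $\pi(G)\ge p_n$, so $-\log r(G)\le1+2^n\gamma$.

(c) Let $\nu(G)=\mathbb E[(1-R)\mathbf 1\{a\in G\}]$, so that $\nu(G)\le\pi(G)$. Below, a letter without an index has index $n+1$. By Pinsker's inequality, $|\nu|\le8^{-n/2}$ on each of $I$, $I'$, $J$ and block $n+1$. We have the identities
$$
\nu(A_n)=\nu(J)-\nu(I)-\nu(I')+2\nu(\{A\}\cup E),
$$
$$
\nu(O)=\nu(\text{block }n+1)-\nu(I)-\nu(I')+\nu(\{A\}\cup E).
$$
For large $n$, they give
$$
\pi(A_n)R(A_n)\ge p_n\Big(\frac1{n(n+1)}-\frac1{4(n+1)^2}\Big)-3\cdot8^{-n/2}\ge\frac{p_n}{2n(n+1)},
$$
$$
\pi(O)R(O)\ge2p_{n+1}-3\cdot8^{-n/2}\ge p_{n+1}.
$$
Thus $-\log R(A_n)\le\log(2(n+1)^2)$ and $-\log R(O)\le\log4$.

Each $e\in E$ is a cell of its own view, so $\pi(e)\psi(R(e))\le2\cdot8^{-n}$. Therefore
$$
-p_{n+1}\log R(e)\le p_{n+1}+8(n+1)^2\,6^{n+1}8^{-n}.
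$$
Finally,
$$
\sigma_n-\sigma_{n+1}=p_n\big(\delta_{A_n}-\mathrm{unif}(E_n)\big)+p_{n+1}\big(\delta_O+\mathrm{unif}(E)-\delta_B-\delta_{B'}\big).
$$
By the three estimates above, the positive part contributes at most $O(n^2(3/4)^n)$ to $Z_n-Z_{n+1}$. By (B.2), the negative part contributes at most $O(n2^{-n})$. ∎

## Appendix C. Analysis of the exact algorithm (Section 3.1)

### C.1 Putting the blocks in the plane

**Lemma C.1.** *Consider a hybrid with last placed block $m$. Let $\eta>0$, and let $\mathcal F\subset L^1$ be a totally bounded set of functions of $a$ and a fixed finite set of the uniform variables. Each of the following operations can be performed so that the new hybrid is $(\mathcal F,\eta)$-close to the old one.*

1. *Place block $m+1$ at distance at least $m$ from the origin.*
2. *Remove from the pending list a label $S$ contained in the placed blocks, changing $X$ only when $a\in S$, and by at most $1$.*
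3. *On one placed block, add to $X$ independent noise with a smooth density supported in the unit disc.*

*Proof.* Conditional expectations are contractions, so we may assume that $\mathcal F$ is finite. The tuples $(P_\theta F)_{F\in\mathcal F}$ have finite nets. It therefore suffices to give a sequence of new hybrids along which the error in (C2) tends to zero and $P'_\theta F\to P_\theta F$ for each fixed $\theta$. We verify the latter using Fact A.1(2).

*Operation 1.* Take a fresh uniform variable $w\in[0,1]$, put $u'=\lambda+w/\lambda$, and let $\lambda\to\infty$. Define $X$ on block $m+1$ by
$$
v_{m+1}\cdot X=u,\qquad v_{m+2}\cdot X=u'.
$$
Use $u'$ as the real variable on block $m+2$. By the definition of a hybrid, each $Y'_\theta$ is a function of $(Y_\theta,w)$. Since $w$ is fresh, $P'_\theta(F-P_\theta F)=0$. This proves (C2).

It remains to recover $Y_\theta$ from $Y'_\theta$ in the limit. For $\theta=v_{m+1}$, the observation on block $m+1$ is unchanged. For $\theta=v_{m+2}$, blocks $m+1$ and $m+2$ both show $u'$, which eventually lies outside the range of the older blocks. Any other direction is $c\,v_{m+1}+c'v_{m+2}$ with $c,c'\ne0$. Block $m+1$ then shows $cu+c'\lambda+c'w/\lambda$. For large $\lambda$, this identifies the block and determines $u$ with an error tending to zero. In each case, the old observations on the remaining blocks can be read off directly.

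*Operation 2.* Use orthonormal coordinates $X=(s,t)$ with $s=\theta_S\cdot X$. Let $Q\to\infty$, and draw a fresh index $q$ uniformly from $\{1,\dots,Q\}$. When $a\in S$, replace $s$ by
$$
s'=\epsilon_q\big(\lfloor s/\epsilon_q\rfloor+Q^{-2}\{s/\epsilon_q\}\big).
$$
Here braces denote the fractional part, and the widths $\epsilon_q\le1/Q$ are chosen below. Write $Y^q_\theta$ for the new view with $q$ fixed.

First we show that fine stripes are blurred. Suppose the lines spanned by $\theta$ and $\theta_S$ meet at angle $\alpha\in(0,\pi/2]$. Moving $s$ to $s'$ has the same effect on $\theta\cdot X$ as moving $t$ by an amount that depends only on $s$ and has size at most $\epsilon_q\cot\alpha$. For $G\in\mathcal F^+$, let $h_z(s,t)$ be the density of $\langle G\mathbf 1\{a=z\}\rangle_X$. Then
$$
\|\langle G\rangle_{Y^q_\theta}-\langle G\rangle_{Y_\theta}\|_{\rm tv}
\le\sum_{z\in S}\int\sup_{|y|\le\epsilon_q\cot\alpha}\|h_z(s,\cdot+y)-h_z(s,\cdot)\|_1\,ds. \tag{C.1}
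$$
By dominated convergence, this tends to zero with $\epsilon_q\cot\alpha$. The convergence is uniform over the totally bounded set $\mathcal F^+$.

Now choose parameters in the following order, with each bound holding for all $G\in\mathcal F^+$.

- Choose $\alpha_0\le1/Q$ so that no other label direction lies within angle $\alpha_0$ of $\theta_S$, and $\|\langle G\rangle_{y_\theta}-\langle G\rangle_{y_{\theta_S}}\|_{\rm tv}\le1/Q$ for $\alpha\le\alpha_0$.
- Given $\alpha_{q-1}$, choose $\epsilon_q$ so that (C.1) is at most $1/Q$ for $\alpha\ge\alpha_{q-1}$.
- Then choose $\alpha_q\in(0,\alpha_{q-1})$ so that $\|\langle G\rangle_{Y^q_\theta}-\langle G\rangle_{Y^q_{\theta_S}}\|_{\rm tv}\le1/Q$ for $\alpha\le\alpha_q$.

The first and third choices are possible by Fact A.1(3).

To check (C2) for a direction $\theta$ with $\alpha\ge\alpha_0$, use the same direction in the old hybrid. Applying (C.1) to $G=F-P_\theta F$ gives $\|P'_\theta G\|_1\le1/Q$.

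For $\alpha<\alpha_0$, use $\theta_S$ and put $G=F-P_{\theta_S}F$. Both $y_{\theta_S}$ and $Y^q_{\theta_S}$ are functions of $Y_{\theta_S}$, so the image of $G\mathbb P$ under either is zero. For all but at most one $q$, we have $\alpha\ge\alpha_{q-1}$ or $\alpha\le\alpha_q$. For those $q$, our choices give $\|\langle G\rangle_{Y_\theta^q}\|_{\rm tv}\le2/Q$. Averaging over $q$ yields
$$
\|P'_\theta G\|_1\le(2+\|G\|_1)/Q.
$$
This proves (C2). Since $\alpha_0\to0$, it also shows that $P'_\theta(F-P_\theta F)\to0$ for each fixed $\theta$.

Finally, $|s'-s|\le1/Q$, so $Y'_\theta\to Y_\theta$ for $\theta\ne\theta_S$. At $\theta_S$ we must also recover $\mathbf 1\{a\in S\}$. If $a\in S$, then $s'$ lies in
$$
W=\bigcup_{q\le Q}\big\{z:\{z/\epsilon_q\}<Q^{-2}\big\}.
$$
The Lebesgue measure of $W$ in any fixed bounded interval tends to zero. Since $s$ has a density, membership in $W$ recovers the indicator with probability tending to one.

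*Operation 3.* Let the noise scale tend to zero, so that $Y'_\theta\to Y_\theta$. On each affected atom, the density $h_z$ is convolved with a mollifier, and it converges in $L^1$ uniformly over $G\in\mathcal F^+$. Hence $\sup_\theta\|P'_\theta(F-P_\theta F)\|_1\to0$. ∎

### C.2 Proof of Theorem 3.1

**Construction.** Let $\mathcal H_{n_0}$ be the hybrid with only block $n_0-2$ placed, with $X$ uniform on the unit square, $u$ uniform on $[0,1]$, and all labels pending. Obtain $\mathcal H_{n+1}$ from $\mathcal H_n$ by finitely many operations of Lemma C.1: place block $n-1$, remove all pending labels now contained in placed blocks, and smooth block $n-2$.

We choose the accuracies as follows. On reaching $\mathcal H_n$, put $T_n=2\cdot8^n$. Let $\mathcal F_n$ consist of the indicators of $I_{n_0}$ and $J_{n_0+1}$ and all states reachable from $R_0$ in at most $T_n$ steps of $\mathcal H_n$. States reachable within $T_n$ steps in any system obey common upper and lower bounds. Choose $\varepsilon_n\le8^{-n}$ so that, among such states, an $L^1$ error of $\varepsilon_n$ changes $Z_n$ and $Z_{n+1}$ by at most $2^{-n}$. Take $\eta_n$ from Lemma A.3 for $(R_0,T_n,\varepsilon_n)$. We also require $\eta_{n_0}\le1/(40\beta^2)$, where $1/\beta\le R_0\le\beta$.

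Perform the $j$th operation overall so that its output is $(\mathcal F_n^+,2^{-j-1}\eta_n)$-close to its input, for each of the finitely many $n$ already reached. Here $\mathcal F_n^+$ is formed using $\mathcal H_n$. By Fact A.2, every hybrid after $\mathcal H_n$ is $(\mathcal F_n,\eta_n/2)$-close to $\mathcal H_n$.

Each atom belongs to at most three labels. Its position is therefore changed at most four times after placement, and we obtain a final random vector $X$. Conditional on each atom, $X$ has a smooth compactly supported density. Only finitely many of these supports meet any bounded set.

Let $\mathcal S$ be the system $Y_\theta=(\theta\cdot X,0)$. Its views agree with those of $\mathcal H_m$ outside the blocks numbered $m-2$ and higher, whose total probability tends to zero. By Fact A.1(1), $\mathcal S$ is $(\mathcal F_n,\eta_n)$-close to $\mathcal H_n$ for every $n$.

Let $f$ and $g_0$ be the densities of $X$ under $\mathbb P$ and $R_0\mathbb P$. They are smooth and satisfy $f/\beta\le g_0\le\beta f$. Jensen's inequality gives $\mathrm{KL}(f\|g_0)\le\mathbb E\psi(R_0)\le2$. By Fact A.1(3), the gain is continuous on the circle, so maximizing directions exist.

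**Every greedy run retains its loss.** Let $(R_k)$ be a greedy run of $\mathcal S$. For $n\ge n_0$, let $k_n$ be the first time that $\Delta(R_k)\le8^{-n}$, and put $k_{n_0-1}=0$. The gains sum to at most $2$, so $k_{n-1}\le k_n\le T_n$.

Lemma A.3 provides a run of $\mathcal H_n$ that follows $(R_k)$ within $\varepsilon_n$ up to time $T_n$. Its gains also sum to at most $2$. By Lemma B.1(b), its potential $Z_n$ falls by at most $O(n(2/3)^n)$ between times $k_{n-1}$ and $k_n$. At time $k_n$ its largest gain is at most $2\cdot8^{-n}$, so Lemma B.1(c) applies. Returning to $\mathcal S$, we obtain
$$
Z_{n+1}(R_{k_n})\ge Z_n(R_{k_{n-1}})-O\big(n^2(3/4)^n\big).
$$
The errors are summable with a universal constant, and $Z_{n_0}(R_0)=1$. For large $n_0$, it follows that $Z_{n+1}(R_{k_n})\ge0.9$ for all $n$. Lemma B.1(a) then gives $\mathbb E\psi(R_{k_n})\ge0.8$.

Either $k_n\to\infty$, or some $R_{k_n}$ has $\Delta(R_{k_n})=0$ and the run is constant from then on. In both cases, monotonicity gives $\mathbb E\psi(R_k)\ge0.8$ for all $k$.

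**Returning to densities.** Since $R_k/R_0$ is a function of $X$,
$$
\mathrm{KL}(f\|g_k)=-\mathbb E\log\mathbb E[R_k\mid X]\ge\mathbb E\psi(R_k)-\beta\,\|R_0-\mathbb E[R_0\mid X]\|_1.
$$
We have $\{A_{n_0}\}=I_{n_0}\cap J_{n_0+1}$. By (C1), the indicator of each of these two labels is within $\eta_{n_0}$ in $L^1$ of a $[0,1]$-valued function of $X$. Hence $R_0$ is within $2\beta\eta_{n_0}$ of a function of $X$. The subtracted term is therefore at most $4\beta^2\eta_{n_0}\le0.1$, and $\mathrm{KL}(f\|g_k)\ge0.7$. ∎

## Appendix D. Analysis of the clipped algorithm (Sections 3.2 and 3.3)

**Lemma D.1.** *Let $\varphi$ be $\log(f_\theta/g_\theta)$ clipped to $[-M,M]$, where $M\ge1$. The gain $\Gamma=\mathbb E_f\varphi-\log\mathbb E_ge^\varphi$ satisfies*
$$
\Gamma\ge\tfrac14\|\sqrt{f_\theta}-\sqrt{g_\theta}\|_2^2,\qquad \mathbb E_f\varphi^2\le3M\Gamma.
$$

*Proof.* Put $t=f_\theta/g_\theta$ and $q=t\varphi-e^\varphi+1$, so that $\Gamma\ge\mathbb E_gq$. It suffices to show that $q\ge(\sqrt t-1)^2/4$ and $q\ge t\varphi^2/(3M)$.

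- If $|\log t|\le M$, then $q=t\log t-t+1\ge(\sqrt t-1)^2$. Also $q=t(\varphi+e^{-\varphi}-1)\ge t\varphi^2/(2+M)$.
- If $t>e^M$, then $q\ge t(M+e^{-M}-1)\ge tM/3$.
- If $t<e^{-M}$, then $q\ge1-(1+M)e^{-M}\ge1/4$, while $tM/3\le1/4$.

Both bounds follow in each case. ∎

**Proof of (4.1).** Write $\varphi_j=\varphi_{j,\theta_j}$ and $\Phi_k=\sum_{j<k}\varphi_j$, so that $g_k=g^{\Phi_k}$. The functional
$$
\mathcal L(\chi)=\mathrm{KL}(f\|g_0)-\mathbb E_f\chi+\log\mathbb E_{g_0}e^\chi
$$
is convex, with gradient $g_k-f$ at $\Phi_k$. Hence
$$
\mathcal L(\Phi_k)-\mathcal L(\chi)\le\int(\Phi_k-\chi)(g_k-f).
$$
For a bounded ridge function $\varphi$, apply Cauchy–Schwarz on its marginal, together with $\sqrt{f_\theta}+\sqrt{g_{k,\theta}}\le2\sqrt{f_\theta}+|\sqrt{g_{k,\theta}}-\sqrt{f_\theta}|$. This gives
$$
\Big|\int\varphi\,(g_k-f)\Big|\le h_k\min\big\{2\|\varphi\|_\infty,\ 2\|\varphi\|_{L^2(f)}+h_k\|\varphi\|_\infty\big\}.
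$$
Use the first bound for the terms of $\chi$. Use the second bound, with Lemma D.1, for each $\varphi_j$. ∎

**Proof of Theorem 3.2.** Lemma D.1 gives $h_k^2\le4s_k^2/\rho$, and $\sum_k s_k^2\le\mathrm{KL}(f\|g_0)$. Put $m_k=\sum_{j<k}M_j$. Since $\sum_k h_k^2<\infty$ and $\sum_k1/m_k=\infty$, we have $m_kh_k^2\to0$ along a subsequence. Moreover,
$$
\sum_{j<k}\sqrt{M_j}\,s_j\le\sqrt{m_k\,\mathrm{KL}(f\|g_0)}.
$$
The right side of (4.1) thus tends to zero along this subsequence. By monotonicity, $\lim_k\mathrm{KL}(f\|g_k)\le\mathcal L(\chi)$ for every $\chi$ of finite ridge variation.

The Donsker–Varadhan formula states that $\mathrm{KL}(f\|g_0)$ is the supremum of $\mathbb E_f\chi-\log\mathbb E_{g_0}e^\chi$ over bounded continuous $\chi$. Every such function is a bounded pointwise limit of trigonometric polynomials, and these have finite ridge variation. Therefore $\inf_\chi\mathcal L(\chi)=0$. ∎

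**Proof of Theorem 3.3.** We reduce to the recursion of DeVore and Temlyakov (1996). Put
$$
a_k=\mathrm{KL}(f\|g_k)-\mathcal L(\chi),\qquad b_k=V+\sum_{j<k}s_j.
$$
Since $a_k$ is nonincreasing, we need only consider times with $a_k>0$. By (4.1), there is $c=c(\rho)\in(0,1)$ with
$$
2c\,a_j\le s_j(b_j+js_j)\qquad\text{for all }j. \tag{D.1}
$$
For $k\ge1$, some $j<k$ has $s_j\le b_k/k$. Applying (D.1) to this $j$ gives
$$
c\,k\,a_k\le b_k^2. \tag{D.2}
$$
It follows that $s_k\ge ca_k/b_k$: use (D.1) if $ks_k\le b_k$, and (D.2) otherwise. Hence
$$
a_{k+1}=a_k-s_k^2\le a_k(1-cs_k/b_k),\qquad b_{k+1}^c\le b_k^c(1+cs_k/b_k).
$$
Thus $a_kb_k^c\le a_0V^c$. Combining this with (D.2) gives $a_k^{1+c/2}\le a_0(V^2/(ck))^{c/2}$. Since $a_0\le\mathrm{KL}(f\|g_0)$, the theorem holds with $\kappa=c/(2+c)$. ∎

**Proof of Corollary 3.5.** We may assume $F_i(0)=0$. Put $W=KL/\varepsilon$ and $r=4W$. Let $\tau$ apply to each coordinate the triangle wave of period $4r$ that equals the identity on $[-r,r]$. Then $F_i\circ\tau$ is periodic, $L$-Lipschitz and bounded by $O_d(Lr)$.

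By Jackson's theorem, a trigonometric polynomial of degree $N$ in each variable approximates $F_i\circ\tau$ uniformly within $O_d(Lr/N)$. With $N=O_d(W^2)$, we obtain polynomials $\chi_i$ satisfying
$$
|\chi_i(z)-F_i(z)|\le\frac{\varepsilon}{8K}+2L\|z\|\,\mathbf 1\{\|z\|>r\}.
$$
By Parseval's identity and Cauchy–Schwarz, the coefficients of $\chi_i$ have $\ell_1$ norm $O_d(LrN^{d/2})$. Each term $\cos(\omega\cdot U_ix+b)$ is a ridge function of $x$ bounded by one. Hence $\chi(x)=\sum_i\chi_i(U_ix)$ has ridge variation $V=O_d(W^{d+2})$.

Let $e_i(x)=(\chi_i-F_i)(U_ix)$. Jensen's and Hölder's inequalities give
$$
\mathcal L(\chi)=\log\mathbb E_fe^{\sum_ie_i}-\mathbb E_f\sum_ie_i\le2\max_i\log\mathbb E_fe^{K|e_i|}.
$$
For $\|z\|>r$ we have $2KL\|z\|\le\|z\|^2-r^2/2$. Assumption 3.4 therefore yields $\mathcal L(\chi)\le\varepsilon/4+4e^{-r^2/2}\le\varepsilon/2$.

The same inequality with $\chi=0$, together with $KL\|z\|\le\|z\|^2+K^2L^2/4$, gives $\mathrm{KL}(f\|g_0)=O(W^2)$. By Theorem 3.3, we have $\mathrm{KL}(f\|g_k)\le\varepsilon$ once $k\ge C_{d,\rho}W^{2d+4+3/\kappa}$. ∎
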